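\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\OG}{\mathrm{O}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\Dict}{\mathcal{D}}
\newcommand{\Ent}{\mathcal{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ba}{\bm{a}}
\newcommand{\be}{\bm{e}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bone}{\bm{1}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Statistical Independence in Adaptive Signal Representations:\\
The Case of Multiple Spikes with Prescribed Amplitudes}
\author{Claude}
\date{Autonomous unpublished manuscript}

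\begin{document}
\maketitle

\begin{abstract}
B\'enichou and Saito determined the bases that minimize the mutual information
among the coordinates of one randomly located unit spike, and asked what
happens with several spikes. We study the process obtained by permuting the
entries of a fixed nonconstant vector of $\R^n$ uniformly at random, so that
the number of spikes and their amplitudes can be prescribed at will.
Our results are as follows:
1) For $n\ge17$ and every such vector, the least dependent orthonormal bases are
exactly the standard basis and one Householder reflection;
2) For any number of spikes of equal amplitude this holds for all $n\ge5$,
which is sharp, whereas for unequal amplitudes it can fail at $n=5$;
3) For every $n\ge2$, the least dependent bases among all invertible linear
transformations are the same as for one spike, and none gives independent
coordinates if $n\ge3$;
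4) For every $n\ge2$, each linear form in the process with nonconstant
coefficients has at least the entropy of a single entry, and we identify all
cases of equality.
The last result extends an inequality of Ai, Ku\v zelka and Pelekis from
two-valued vectors to arbitrary ones.
\end{abstract}

\section{Introduction}
Does the least dependent coordinate system for a spiky signal change when more
spikes are added? Sparsity clearly deteriorates, since each new spike costs one
more nonzero coefficient in the standard basis. The effect on statistical
dependence is harder to see, because a coefficient in another basis is a sum of
dependent terms whose values can coincide in many ways.

Interest in comparing these two criteria goes back to the experiments of
Olshausen and Field (1996) and Bell and Sejnowski (1997), in which they produced
similar bases for natural images. B\'enichou and Saito (2001) made an exact
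comparison for the spike process, a single unit impulse at a random one of $n$
locations. Their main theorem says that, for $n\ge5$, the least
statistically-dependent basis (LSDB) among the orthonormal bases is either the
standard basis or a particular Householder reflection. They also found the LSDBs
among all invertible transformations, and they proposed varying amplitudes and
multiple spikes as the next cases to study. Saito (2004) then considered one
spike with Gaussian amplitude, with kurtosis in place of entropy.

For one spike, the distribution of a coefficient can be read off from the
entries of the analysis vector. For several spikes one meets the random
permutation sum $\sum_i a_iv_{\pi(i)}$. The closest result on its entropy that
we know of is due to Ai, Ku\v zelka and Pelekis (2026): the sum of $r$ numbers
drawn without replacement from a nonconstant list of $n$ has at least the
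entropy of a Bernoulli variable with mean $r/n$. This is the case of $r$ spikes
of equal amplitude. For general amplitudes, the largest point probability of a
permutation sum has been studied by Pawlowski (2024), Do et al.\ (2025), and
Hunter, Pohoata and Zhu (2026), among others. That quantity cannot give the
entropy bound needed here; see Remark~\ref{rem:atom}.

In this paper we permute an arbitrary fixed nonconstant vector, called the
pattern, and establish the following.
\begin{itemize}
\item If $n\ge17$, the orthonormal LSDBs are the standard basis and the
Householder reflection, and no others. The threshold depends neither on the
number of spikes nor on their amplitudes.
\item If the spikes have equal amplitude, the orthonormal LSDBs are those of a
single spike in every dimension. In particular, the sharp threshold $n\ge5$
persists. For unequal amplitudes it does not.
\item Among all invertible transformations, the LSDBs are those of a single
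spike, for every pattern and every $n\ge2$.
\item Every analysis vector that is not constant produces at least the entropy
of one entry of the process. Equality holds precisely when all its entries but
one are equal.
\end{itemize}
The orthonormal problem for patterns with three or more values in dimensions
$n\le16$ is not settled here.

Sections~2 and~3 fix the notation and the two criteria. Section~4 gives the
counterexample in dimension five. The theorems are stated in Section~5 and
proved in Section~6, with three lemmas deferred to the Appendices. Section~7
discusses what remains open.

\section{Notations and Terminology}
All logarithms are natural, and $h(x)=-x\ln x-(1-x)\ln(1-x)$. We write
$[n]=\{1,\dots,n\}$, $\bone=(1,\dots,1)^T$, and $\be_1,\dots,\be_n$ for the
standard basis vectors. A basis is the set of columns of a matrix
$B\in\GL(n,\R)$, taken up to order and signs. The coordinates of a random vector
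$\bX$ in this basis are $\bY=B^{-1}\bX$, and the rows of $B^{-1}$ are the
\emph{analysis vectors}. The Householder reflection mentioned above is
\[
B_{\rm HR}=I_n-\frac2n\bone\bone^T .
\]

A vector is \emph{constant} if it is a multiple of $\bone$, \emph{simple} if it
equals $\alpha\bone+\beta\be_j$ with $\beta\ne0$, and \emph{compound} otherwise.
Simple vectors are the rows of class 2 and index $(1,n-1)$ of B\'enichou and
Saito.

The \emph{blocks} of $\bv\in\R^n$ are the maximal sets of indices on which $\bv$
is constant. We denote their sizes by $m_b$, and put
\[
p_b=\frac{m_b}{n},\qquad m=\max_b m_b,\qquad
\Ent(\bv)=-\sum_b p_b\ln p_b,\qquad
s=\frac{\sum_b m_b(m_b-1)}{n(n-1)} .
\]
Thus $s$ is the probability that two entries drawn without replacement are
equal. We use $H$ for Shannon entropy and $I(F;R)=H(F)-H(F\mid R)$ for the
mutual information of two random variables; see Cover and Thomas (1991).

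\section{Sparsity vs. Statistical Independence}
\subsection{Sparsity}
Let $\Cost_0(B\mid\bX)$ be the expected number of nonzero entries of
$B^{-1}\bX$. A minimizer of $\Cost_0$ over a dictionary $\Dict$ of bases is a
\emph{best sparsifying basis} (BSB). We use this cost only for comparison.

\subsection{Statistical Independence}
Suppose that $\bX$ takes finitely many values. The dependence among the
coordinates of $\bY=B^{-1}\bX$ is measured by
\[
I(\bY)=\sum_{i=1}^nH(Y_i)-H(\bY),
\]
which vanishes exactly when they are independent. An \emph{LSDB among} $\Dict$
minimizes $I(\bY)$ over $B\in\Dict$. Since $B$ is invertible, $H(\bY)=H(\bX)$,
so it is equivalent to minimize
\[
\Cost_H(B\mid\bX)=\sum_{i=1}^nH(Y_i).
\]

\section{Five-Dimensional Counterexample}\label{sec:five}
The following example shows that amplitudes matter. Let $\bX$ be a uniformly
random permutation of $(0,1,2,3,4)$. The standard basis and $B_{\rm HR}$ both
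have cost $5\ln5>8.04$. Let $B$ be obtained by normalizing the orthogonal
vectors
\[
(1,1,1,1,1),\ \ (4,-1,-1,-1,-1),\ \ (0,1,1,-1,-1),\ \ (0,1,-1,0,0),\ \ (0,0,0,1,-1).
\]
The first two produce the entropies $0$ and $\ln5$. The third produces
$X_2+X_3-X_4-X_5$. Out of $30$ equally likely cases, this equals $0$ in six,
each of $\pm2$ in three, each of $\pm1,\pm3,\pm4,\pm5$ in two, and each of
$\pm6$ in one. The last two produce differences, which equal each of $\pm j$
with probability $(5-j)/20$ for $1\le j\le4$. Hence
\begin{align*}
\Cost_H(B\mid\bX)={}&\ln5+\Bigl(\ln30-\frac{6\ln6+6\ln3+16\ln2}{30}\Bigr)\\
&+2\Bigl(\ln20-\frac{4\ln4+3\ln3+2\ln2}{10}\Bigr)<8.01 .
\end{align*}
So neither the standard basis nor $B_{\rm HR}$ is an LSDB among $\OG(5)$.

\section{The Multiple Spike Process}
Let $n\ge2$. A \emph{pattern} is a nonconstant vector $\bv\in\R^n$. The
\emph{multiple spike process} with pattern $\bv$ is
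\[
\bX=(v_{\pi(1)},\dots,v_{\pi(n)})^T,
\]
where $\pi$ is a uniformly random permutation of $[n]$. The nonzero entries of
$\bv$ are the amplitudes of the spikes, which are placed at distinct random
locations. The pattern $\be_1$ gives the original spike process.

Replacing $\bv$ by $\alpha\bone+\beta\bv$ with $\beta\neq0$ does not change the
entropy of any linear form in $\bX$. Every two-valued pattern is therefore
equivalent to $r$ unit spikes for some $1\le r\le n-1$.

\subsection{Coordinate-wise Entropy}
Each standard coordinate has entropy $\Ent(\bv)$, and a constant analysis vector
produces entropy zero. Our first theorem excludes everything in between.

\begin{theorem}\label{thm:entropy}
Let $\bX$ be the multiple spike process with pattern $\bv\in\R^n$, $n\ge2$.
\begin{itemize}
\item[(a)] For every nonconstant $\ba\in\R^n$,
\[
H(\ba^T\bX)\ge\Ent(\bv),
\]
with equality if and only if $\ba$ is simple.
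\item[(b)] Suppose that $n\ge17$, or that $n\ge5$ and $\bv$ is two-valued. Then,
for every compound $\ba$,
\begin{equation}\label{eq:gap}
H(\ba^T\bX)>\frac{n-1}{n-2}\,\Ent(\bv).
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:atom}
Since $\ba$ and $\bv$ play symmetric roles, part (a) gives
\[
H\Bigl(\sum_{i=1}^na_iv_{\pi(i)}\Bigr)\ge\max\{\Ent(\ba),\Ent(\bv)\}
\]
for all nonconstant $\ba,\bv$. For two-valued $\bv$, the inequality in (a) is
Theorem~1 of Ai et al.\ (2026). The analogous statement about largest point
probabilities is false. For $\bv=(1,\dots,n)^T$ with $n\ge4$ even,
$\Pr\{X_1+X_2=n+1\}=1/(n-1)$, whereas every value of $X_1$ has probability
$1/n$.
\end{remark}

\subsection{The LSDB among $\OG(n)$}
The next theorem is our main result. Its case $\bv=\be_1$ is the theorem of
B\'enichou and Saito.

\begin{theorem}\label{thm:O}
Let $\bX$ be the multiple spike process with pattern $\bv\in\R^n$.
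\begin{itemize}
\item[(a)] If $n\ge17$, the LSDBs among $\OG(n)$ are exactly the standard basis
and $B_{\rm HR}$. Their cost is $n\,\Ent(\bv)$.
\item[(b)] If $\bv$ is two-valued, the same holds for every $n\ge5$.
\item[(c)] If $\bv$ is two-valued and $n\le4$, the LSDBs among $\OG(n)$ are
those of a single unit spike. In particular, for $n=4$ the only one is the Walsh
basis
\[
\tfrac12(1,1,1,1)^T,\quad\tfrac12(1,1,-1,-1)^T,\quad
\tfrac12(1,-1,1,-1)^T,\quad\tfrac12(1,-1,-1,1)^T .
\]
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:sparse}
Sparsity is not indifferent to the pattern in this way. For one spike the
standard basis is a BSB among $\OG(n)$. For $n-1$ unit spikes with $n=2^J\ge8$,
the two LSDBs have $\Cost_0=n-1$ and $\Cost_0=n$. Each realization is then of
the form $\bone-\be_j$, so the Haar basis has $\Cost_0=J+1<n-1$. In this case no
LSDB is a BSB.
\end{remark}

\subsection{The LSDB among $\GL(n,\R)$}
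Without orthogonality, no restriction on the dimension is needed.

\begin{theorem}\label{thm:GL}
For every $n\ge2$ and every pattern $\bv\in\R^n$, a basis $B$ is an LSDB among
$\GL(n,\R)$ if and only if one row of $B^{-1}$ is constant and the other $n-1$
rows are simple. Its cost is $(n-1)\Ent(\bv)$.
\end{theorem}

\begin{corollary}\label{cor}
For $n\ge3$ and every pattern $\bv$,
\[
\min_{B\in\GL(n,\R)}I(B^{-1}\bX)=(n-1)\Ent(\bv)-\ln\frac{n!}{\prod_bm_b!}>0 .
\]
For a fixed number $r$ of unit spikes, this minimum and the minimum over
$\OG(n)$ both tend to $\ln(r!\,\e^r/r^r)$ as $n\to\infty$.
\end{corollary}

\section{Proofs of Theorems}
Permuting the entries of $\bv$ or $\ba$ does not affect the law of $\ba^T\bX$.
In proving Theorem~\ref{thm:entropy} we therefore assume
$v_1\le\dots\le v_n$ and $a_1\ge\dots\ge a_n$. We call $k$ a \emph{cut} of $\ba$
if $a_k>a_{k+1}$. A compound vector either has a cut with $2\le k\le n-2$, or
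has exactly the two cuts $1$ and $n-1$. In the latter case $n\ge3$ and, up to an
additive constant,
\begin{equation}\label{eq:diff}
\ba^T\bX=\alpha X_1-\beta X_n,\qquad\alpha,\beta>0 .
\end{equation}

\subsection{Reduction to Functions of a Random Subset}
Call a real function $F$ on the $k$-subsets of $[n]$ \emph{admissible} for $\bv$
if
\[
\sgn\bigl(F((A\setminus\{i\})\cup\{j\})-F(A)\bigr)=\sgn(v_j-v_i)
\qquad(i\in A,\ j\notin A).
\]
We write $H(F)$ for the entropy of $F(A)$, where $A=\pi([k])$ is a uniformly
random $k$-subset. Three properties follow directly from the definition.
\begin{itemize}
\item The function $A\mapsto-F([n]\setminus A)$ is admissible on the
$(n-k)$-subsets and has the same entropy. So we may always assume $k\le n/2$.
\item If we fix whether a given index belongs to $A$, we obtain an admissible
function for the vector with that entry deleted.
\item If $\bv$ is two-valued, $F(A)$ is a strictly increasing function of the
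number of elements of $A$ in the upper block.
\end{itemize}

The next lemma removes the numerical values of $\ba$ from the problem. It is a
variant of the random chain argument of Lubell (1966), which Ai et al.\ (2026)
use in the two-valued case.

\begin{lemma}\label{lem:reduce}
If $k$ is a cut of $\ba$, there is a random variable $\omega$, independent of
$A=\pi([k])$, such that $\ba^T\bX=F_\omega(A)$ and every $F_\omega$ is
admissible. In particular, $H(\ba^T\bX)\ge\min_\omega H(F_\omega)$.
\end{lemma}

\begin{proof}
Let $\omega$ record the relative order of $\pi(1),\dots,\pi(k)$ and the relative
order of $\pi(k+1),\dots,\pi(n)$. The map $\pi\mapsto(A,\omega)$ is a bijection
onto a product set, which gives the independence and defines $F_\omega$.

Fix $\omega$. Replacing $l\in A$ by $l+1\notin A$ exchanges the values $l$ and
$l+1$ of $\pi$ between two positions $t\le k<t'$. It changes the sum by
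$(a_t-a_{t'})(v_{l+1}-v_l)$, which has the sign of $v_{l+1}-v_l$. Now let $i<j$,
$i\in A$, $j\notin A$, and let $i=i_0<\dots<i_u$ be the elements of $A$ in
$[i,j]$. By unit steps, move $i_u$ to $j$, then $i_{u-1}$ to $i_u$, and so on.
This replaces $i$ by $j$ and uses each step $l\to l+1$ with $i\le l<j$ once. The
total change thus has the sign of $v_j-v_i$. Reversing the move covers $i>j$.
The last assertion holds because conditioning does not increase entropy.
\end{proof}

\subsection{A Lower Bound for the Coordinate-wise Entropy}
We shall reveal all but one element of $A$. The remaining element is then drawn
from a smaller population, which loses entropy. On the other hand, the revealed
elements carry information about $F$. The next two lemmas bound the loss and the
gain.

For $1\le N\le n$, let $g(N)$ be the expected value of $\Ent$ on $N$ entries of
$\bv$ drawn without replacement. Thus $g(n)=\Ent(\bv)$.

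\begin{lemma}\label{lem:loss}
$g(N)\ge\Ent(\bv)\,\ln N/\ln n$.
\end{lemma}

The proof is in Appendix~\ref{app:loss}. From now on, put
\[
\kappa=6\pi/\e^3=0.93846\ldots
\]
(in this constant and in Appendix~\ref{app:gain}, $\pi=3.14\ldots$).

\begin{lemma}\label{lem:gain}
Let $F,R_1,\dots,R_k$ be random variables with finitely many values, $F$ being
real. Let $F_i'$ be a conditionally independent copy of $F$ given $R_i$, and put
\[
W_i=\tfrac12E[\sgn(F-F_i')\mid F,R_i],\qquad
Q_i=\Pr\{F_i'=F\mid F,R_i\},
\]
and $\theta_{ij}=E(12W_iW_j+Q_iQ_j)$. Then $\theta_{ii}=1$, and
\[
\frac1k\sum_{i=1}^kI(F;R_i)\ge\frac12\ln\frac{\kappa}{D},
\qquad\text{where } D=\frac1{k^2}\sum_{i,j}\theta_{ij}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:gain}. This lemma plays the part that the
discrete entropy power inequalities of Tao (2010) and Haghighatshoar, Abbe and
Telatar (2014) play for sums of independent variables. It requires neither
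additivity nor independence.

For $2\le k\le n/2$, define
\[
y=\frac n{n-k+1},\quad c=1-\frac yk,\quad
\varepsilon=\frac2{(n-2)(n-3)},\quad
\eta_*=\frac{n-k-1}{n-k+1}(1-\varepsilon),\quad
\tau=\frac{\Ent(\bv)}{\ln n},
\]
and
\[
P_\eta(s)=1-c+c\bigl((1-\eta)s+\eta s^2\bigr).
\]

\begin{lemma}\label{lem:master}
Let $2\le k\le n/2$, and let $F$ be admissible on the $k$-subsets.
Alternatively, let $k=2$, $n\ge4$ and $F=\alpha X_1-\beta X_2$ with
$\alpha,\beta>0$. If $0\le\eta\le\eta_*$, $\gamma\ge0$ and
\begin{equation}\label{eq:crit}
P_\eta(s)\,(y\e^\gamma)^{2\tau}<\kappa,
\end{equation}
then $H(F)>\Ent(\bv)+\gamma\tau$.
\end{lemma}

\begin{proof}
Put $\ell=n-k$ and $N=\ell+1$. For $i\le k$, let $R_i=(\pi(j))_{j\le k,\,j\ne i}$.
Given $R_i$, the index $\pi(i)$ is uniform on the $N$ unused indices, and $F$ is
a strictly monotone function of $X_i$. Hence, by Lemma~\ref{lem:loss},
\begin{equation}\label{eq:cond}
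H(F\mid R_i)=g(N)\ge\Ent(\bv)-\tau\ln y .
\end{equation}

Suppose first that $F$ is admissible. The quantities in Lemma~\ref{lem:gain} are
\[
W_i=\frac1{2N}\sum_{j>k}\sgn(X_i-X_j),\qquad
Q_i=\frac1N\Bigl(1+\sum_{j>k}1_{\{X_i=X_j\}}\Bigr).
\]
Let $s_3=\Pr\{X_1=X_2=X_3\}$ and $s_{22}=\Pr\{X_1=X_2,\ X_3=X_4\}$. For distinct
$j,j'>k$, the product $\sgn(X_1-X_j)\sgn(X_2-X_{j'})$ has mean zero, as one sees
by exchanging $X_1$ and $X_j$. For $j=j'$ its mean is $(1-s_3)/3$. Indeed, for
three real numbers, the sum of $\sgn(x-z)\sgn(x'-z)$ over the three choices of
$z$ is $0$ if they are all equal and $1$ otherwise. Consequently
\[
12E(W_1W_2)=\frac{\ell(1-s_3)}{N^2},\qquad
E(Q_1Q_2)=\frac{1+2\ell s+\ell s_3+\ell(\ell-1)s_{22}}{N^2}.
\]
The terms in $s_3$ cancel, and for all $i\ne j$ we obtain
\begin{equation}\label{eq:theta}
\theta_{ij}\le\frac{N+2\ell s+\ell(\ell-1)s_{22}}{N^2},
\end{equation}
in fact with equality. For $F=\alpha X_1-\beta X_2$, only the sign of $W_2$
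changes. Since the value of $E(W_1W_2)$ above is nonnegative, \eqref{eq:theta}
holds in that case too.

To bound $s_{22}$, let $S=\sum_bm_b(m_b-1)=n(n-1)s$. Removing two entries from
block $b$ lowers the number of ordered pairs of equal entries by $4m_b-6$.
Therefore
\[
n(n-1)(n-2)(n-3)\,s_{22}=S^2+2S-4\sum_bm_b(m_b-1)^2\le\frac{n-4}nS^2+2S,
\]
by the Cauchy--Schwarz inequality. This says that
$s_{22}\le(1-\varepsilon)s^2+\varepsilon s$. Hence
\[
\theta_{ij}\le\frac1N+\frac\ell N\bigl((1-\eta_*)s+\eta_*s^2\bigr)\qquad(i\ne j).
\]
As $c=(1-1/k)\,\ell/N$, we get $D\le P_{\eta_*}(s)\le P_\eta(s)$. Average the
identity $H(F)=H(F\mid R_i)+I(F;R_i)$ over $i$. By \eqref{eq:cond} and
Lemma~\ref{lem:gain},
\[
H(F)\ge\Ent(\bv)-\tau\ln y+\frac12\ln\frac{\kappa}{P_\eta(s)},
\]
and \eqref{eq:crit} gives the conclusion.
\end{proof}

We call the four pairs $(n,k)=(4,2),(5,2),(6,3),(8,4)$ \emph{exceptional}.

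\begin{lemma}\label{lem:numeric}
Let $2\le k\le n/2$. In each of the following cases, $\eta\le\eta_*$ and
\eqref{eq:crit} holds:
\begin{itemize}
\item[(a)] $(n,k)$ is not exceptional, $m\le n/2$, $\eta=1/2$ and $\gamma=0$;
\item[(b)] $n\ge17$, $m\le4n/5$, $\eta=3/4$ and $\gamma=(\ln n)/(n-2)$.
\end{itemize}
\end{lemma}

This is an elementary estimate, proved in Appendix~\ref{app:numeric}.

\subsection{Proof of Theorem~\ref{thm:entropy}(a)}
Put $\delta=1-m/n$, and let $\Ent_0\ge0$ be the value of $\Ent$ on the entries
outside a fixed largest block. Then
\begin{equation}\label{eq:split}
\Ent(\bv)=h(\delta)+\delta\,\Ent_0 .
\end{equation}
Deleting entries from that block increases $\delta$ and leaves $\Ent_0$
unchanged.

\begin{lemma}\label{lem:adm}
Let $\bv$ be a pattern, $1\le k\le n-1$, and let $F$ be admissible on the
$k$-subsets. Then $H(F)\ge\Ent(\bv)$, with equality if and only if
$k\in\{1,n-1\}$.
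\end{lemma}

\begin{proof}
We use induction on $n$ and assume $k\le n/2$. If $k=1$, then
$F(\{i\})=F(\{j\})$ exactly when $v_i=v_j$, so equality holds. This covers
$n\le3$. Let $k\ge2$, and let $\bv'$ be $\bv$ with one entry of a largest block
deleted.

If $\Ent(\bv')>\Ent(\bv)$, then $\bv'$ is nonconstant. Condition on whether the
deleted index lies in $A$. We obtain admissible functions for $\bv'$ on subsets
of size $k-1$ or $k$, and both sizes lie in $[1,n-2]$. By induction,
$H(F)\ge\Ent(\bv')>\Ent(\bv)$.

We may thus assume $\Ent(\bv')\le\Ent(\bv)$. Then $m\le n/2$, for otherwise the
deletion would raise $\delta$ to $(n-m)/(n-1)\le1/2$ and strictly increase
\eqref{eq:split}. If $(n,k)$ is not exceptional, Lemmas~\ref{lem:master}
and~\ref{lem:numeric}(a) give $H(F)>\Ent(\bv)$. The exceptional pairs are
treated in two cases.

\medskip\noindent\underline{$m=1$:}
Order the $k$-subsets by comparing their increasing listings entry by entry.
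Then $F$ is strictly increasing, so its level sets are antichains. For $(4,2)$,
the only incomparable pair is $\{1,4\},\{2,3\}$, whence
$H(F)\ge\ln6-\frac13\ln2>\ln4$. For the other pairs we use the theorem of
Stanley (1980) that the largest antichain in this order has the size of the
largest coefficient of the Gaussian binomial coefficient $\binom nk_q$. For
$(5,2)$, $(6,3)$ and $(8,4)$ these coefficients are $2$, $3$ and $8$. So the
point probabilities of $F$ are at most $2/10$, $3/20$ and $8/70$, respectively,
hence at most $1/n$. The least value of $F$ has probability
$1/\binom nk<1/n$. Thus $H(F)>\ln n=\Ent(\bv)$.

\medskip\noindent\underline{$2\le m\le n/2$:}
Let $\varphi(t)=t\ln t-(t-1)\ln(t-1)$. Since
$n\Ent(\bv)-(n-1)\Ent(\bv')=\varphi(n)-\varphi(m)$, our assumption reads
$\Ent(\bv)\le\varphi(n)-\varphi(m)$. The table lists all multisets of block
sizes that satisfy it. The last column shows the one with least entropy among
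the others with the same $n$ and $m$. Values are rounded.
\[
\begin{array}{cc|c|l|l}
n&m&\varphi(n)-\varphi(m)&\text{remaining block sizes}&\text{first excluded, with }\Ent\\ \hline
4&2&0.863&(2,2)&(2,1,1):\ 1.040\\
5&2&1.116&(2,2,1)&(2,1,1,1):\ 1.332\\
6&2&1.317&(2,2,2)&(2,2,1,1):\ 1.330\\
6&3&0.794&(3,3)&(3,2,1):\ 1.011\\
8&2&1.628&(2,2,2,2),\ (2,2,2,1,1)&(2,2,1,1,1,1):\ 1.733\\
8&3&1.105&(3,3,2)&(3,3,1,1):\ 1.255\\
8&4&0.765&(4,4)&(4,3,1):\ 0.974
\end{array}
\]
For block sizes $(2,2)$, the law of $F$ is $(1/6,2/3,1/6)$, whose entropy
$0.867\ldots$ exceeds $\ln2$. In the other seven cases we apply
Lemma~\ref{lem:master} with $\eta=\eta_*$ and $\gamma=0$:
\[
\begin{array}{l|cccc|c}
\text{block sizes}&y&c&\eta_*&s&\text{upper bound for }P_{\eta_*}(s)\,y^{2\tau}\\ \hline
(2,2,1)&5/4&3/8&1/3&1/5&0.912\\
(2,2,2)&3/2&1/2&5/12&1/5&0.932\\
(3,3)&3/2&1/2&5/12&2/5&0.890\\
(2,2,2,2)&8/5&3/5&14/25&1/7&0.833\\
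(2,2,2,1,1)&8/5&3/5&14/25&3/28&0.875\\
(3,3,2)&8/5&3/5&14/25&1/4&0.795\\
(4,4)&8/5&3/5&14/25&3/7&0.787
\end{array}
\]
Every entry of the last column is below $\kappa$, which completes the induction.
\end{proof}

We now prove Theorem~\ref{thm:entropy}(a). If $\ba$ is simple, then $\ba^T\bX$
is a nonconstant affine function of one $X_j$, and equality holds. If $\ba$ has
a cut in $[2,n-2]$, strict inequality follows from Lemmas~\ref{lem:reduce}
and~\ref{lem:adm}.

In the remaining case \eqref{eq:diff}, use the cut $k=1$. Then $\omega$ is the
relative order of $\pi(2),\dots,\pi(n)$, and
$H(\ba^T\bX\mid\omega)=\Ent(\bv)$. It suffices to show that $\ba^T\bX$ is not
independent of $\omega$. Both $X_1$ and the multiset $\{X_2,\dots,X_n\}$ are
independent of $\omega$. If $\omega$ makes $\pi(n)$ the smallest, then
$X_n=\min_{j\ge2}X_j$; if it makes $\pi(n)$ the largest, then
$X_n=\max_{j\ge2}X_j$. These have different means because $n\ge3$ and $\bv$ is
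nonconstant. So $E[\ba^T\bX\mid\omega]$ depends on $\omega$. \qed

\subsection{Proof of Theorem~\ref{thm:entropy}(b)}
Let $\ba$ be compound. We distinguish three cases.

\medskip\noindent\underline{$n\ge17$ and $m\le4n/5$:}
Take $\gamma=(\ln n)/(n-2)$, so that $\gamma\tau=\Ent(\bv)/(n-2)$.
Lemmas~\ref{lem:master} and~\ref{lem:numeric}(b) give the bound \eqref{eq:gap}
for the variable \eqref{eq:diff} and for every admissible function on
$k$-subsets with $2\le k\le n-2$. Lemma~\ref{lem:reduce} finishes this case.

\medskip\noindent\underline{$n\ge17$ and $m>4n/5$:}
Fix three indices in the largest block, and condition on the positions that
$\pi$ maps to them. These positions form a uniformly random $3$-subset $J$ of
$[n]$. Conditionally, $\ba^T\bX$ is a constant plus the permutation sum of
$\ba'$ and $\bv'$, where $\ba'$ is $\ba$ without the positions in $J$, and
$\bv'$ is $\bv$ without the three entries. The vector $\bv'$ is nonconstant.

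The vector $\ba'$ can be constant only if some value occurs in $\ba$ at least
$n-3>n/2$ times. Such a value is unique, and $J$ must then contain all the other
positions, of which there are at least two. This has probability at most
$6/(n(n-1))$. By part (a),
\[
H(\ba^T\bX)\ge\Bigl(1-\frac6{n(n-1)}\Bigr)\Ent(\bv').
\]
The deletion replaces $\delta<1/5$ by $\delta n/(n-3)<1/4$. The function
\[
\frac{xh'(x)}{h(x)}=1+\frac{\ln(1-x)}{h(x)}
\]
is decreasing, since $-\ln(1-x)/x$ increases and $h(x)/x$ decreases. At $x=1/4$
it exceeds $0.48$. So \eqref{eq:split} gives
$\Ent(\bv')\ge(n/(n-3))^{0.48}\,\Ent(\bv)$. Using
$\ln(n/(n-3))\ge3/(n-3/2)$ and $\ln(1-x)\ge-x/(1-x)$, we find for $n\ge17$ that
\[
(n-2)\ln\frac{H(\ba^T\bX)}{\Ent(\bv)}
\ge1.44\,\frac{n-2}{n-3/2}-\frac{6(n-2)}{(n-3)(n+2)}\ge1.39-0.34>1 .
\]
Since $\e^{1/(n-2)}>1+1/(n-2)$, this proves \eqref{eq:gap}.

\medskip\noindent\underline{$n\ge5$ and $\bv$ two-valued:}
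We may take $r\le n/2$ unit spikes. Put $p=r/n$, $q=1-p$, and
$d=\Pr\{X_1\ne X_2\}=2pq\,n/(n-1)$. We use the bounds
\begin{equation}\label{eq:topsoe}
4x(1-x)\ln2\le h(x)\le2\sqrt{x(1-x)}\,\ln2\qquad(0\le x\le1);
\end{equation}
see Tops\o e (2001).

In case \eqref{eq:diff}, $\ba^T\bX$ determines $X_1-X_n$, which has entropy
$h(d)+d\ln2$. This expression increases for $d\le2/3$, and $2pq\le d\le5/8$. It
is therefore at least its value at $d=2pq$, the entropy of the difference of two
independent Bernoulli variables with mean $p$. By \eqref{eq:topsoe}, that value
is
\[
2h(p)-(p^2+q^2)\,h\Bigl(\frac{p^2}{p^2+q^2}\Bigr)\ge2h(p)-2pq\ln2\ge\frac32h(p).
\]
This suffices, as $(n-1)/(n-2)\le4/3$.

Otherwise $\ba$ has a cut $k\in[2,n-2]$, and Lemma~\ref{lem:reduce} gives
$H(\ba^T\bX)\ge H(S_k)$, where $S_j=X_1+\dots+X_j$. We have
$H(S_j)=H(S_{n-j})$, and $H(S_j)$ is nondecreasing for $j\le n/2$. The latter
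fact is due to Ai et al.\ (2026, proof of Lemma~4), whose argument is that
\[
H(S_{j+1})-H(S_j)=H(X_{j+1}\mid S_j)-H(X_{j+1}\mid S_{j+1})=g(n-j)-g(j+1),
\]
where $g$ is nondecreasing by concavity of $h$. Hence
\[
H(\ba^T\bX)\ge H(S_2)=h(p)+g(n-1)-g(2).
\]
Here $g(2)=d\ln2\le h(p)\,n/(2(n-1))$ by \eqref{eq:topsoe}. For $n\ge6$,
Lemma~\ref{lem:loss} gives
\[
\frac{H(S_2)}{h(p)}\ge1+\frac{\ln(n-1)}{\ln n}-\frac n{2(n-1)}
\ge1+\frac{\ln5}{\ln6}-\frac35>\frac54\ge\frac{n-1}{n-2}.
\]
For $n=5$ and $r=1$, the law of $S_2$ is $(3/5,2/5)$, and
$H(S_2)>0.673>0.668>\frac43h(1/5)$. For $n=5$ and $r=2$, it is
$(3/10,6/10,1/10)$, and $H(S_2)>0.8979>0.8974>\frac43h(2/5)$. \qed

\subsection{Proof of Theorem~\ref{thm:O}}
For (a) and (b), we follow B\'enichou and Saito in separating the bases that
contain a constant vector from those that do not.

Suppose that $B\in\OG(n)$ contains a constant vector. The other $n-1$ vectors
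are orthogonal to $\bone$. A simple vector orthogonal to $\bone$ is a multiple
of some $\be_j-\bone/n$, and no two of these are orthogonal. So at least $n-2$
basis vectors are compound, and Theorem~\ref{thm:entropy} gives
\[
\Cost_H(B\mid\bX)>\Ent(\bv)+(n-2)\,\frac{n-1}{n-2}\,\Ent(\bv)=n\,\Ent(\bv).
\]
If $B$ contains no constant vector, Theorem~\ref{thm:entropy}(a) gives
$\Cost_H(B\mid\bX)\ge n\,\Ent(\bv)$, with equality exactly when all its vectors
are simple.

B\'enichou and Saito showed that $I_n$ and $B_{\rm HR}$ are the only orthonormal
bases of simple vectors. Here is a short proof for $n\ge3$. Two basis vectors
with the same distinguished index $j$ would span the plane of $\bone$ and
$\be_j$, and no simple vector is orthogonal to that plane. So the vectors can be
written as $\beta_i(\be_i+t_i\bone)$, $i\in[n]$. Orthogonality means that
$(1+nt_i)(1+nt_j)=1$ for all $i\ne j$. Since $n\ge3$, the numbers $1+nt_i$ all
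equal $1$ or all equal $-1$. Thus all $t_i=0$ or all $t_i=-2/n$, and
normalization gives $\beta_i=\pm1$. This proves (a) and (b).

In (c), every two-valued pattern is equivalent to one unit spike, except for two
unit spikes with $n=4$. For one spike and $n=4$, the Walsh basis is the unique
LSDB by B\'enichou and Saito (2001). We show the same for two spikes.

Let $\ba\ne\bm0$ be orthogonal to $\bone$. Its coordinates along the three
nonconstant Walsh vectors are $t_j=a_1+a_j$, $j=2,3,4$, and $\ba^T\bX$ is a
uniformly chosen term of the list $\pm t_2,\pm t_3,\pm t_4$. There are three
possibilities.
\begin{itemize}
\item Only one $t_j$ is nonzero. Then $\ba$ is a multiple of a Walsh vector, and
the entropy is that of $(1/6,2/3,1/6)$, namely $H_W=0.867\ldots$.
\item $|t_2|=|t_3|=|t_4|$. The entropy is $\ln2$.
\item Otherwise no point probability exceeds $1/3$, and the entropy is at least
$\ln3$.
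\end{itemize}
A vector of the second kind is not orthogonal to any vector of the first or
second kind. So a basis containing a constant vector, other than the Walsh
basis, costs at least $\min\{2H_W+\ln3,\ \ln2+2\ln3\}>3H_W$. A basis with no
constant vector costs at least $4\ln2>3H_W$. The Walsh basis costs $3H_W$. \qed

\subsection{Proof of Theorem~\ref{thm:GL}}
An invertible matrix has at most one constant row. By
Theorem~\ref{thm:entropy}(a), each nonconstant row costs at least
$\Ent(\bv)>0$, with equality exactly when it is simple. Hence
$\Cost_H(B\mid\bX)\ge(n-1)\Ent(\bv)$, with equality exactly for the stated
matrices. One such matrix has the rows $\bone^T,\be_2^T,\dots,\be_n^T$. \qed

\subsection{Proof of Corollary~\ref{cor}}
The vector $\bX$ is uniform on $n!/\prod_bm_b!$ points, so the formula follows
from Theorem~\ref{thm:GL}. Since $X_1,\dots,X_{n-1}$ determine $X_n$, the
minimum equals
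\[
\sum_{i=1}^{n-1}H(X_i)-H(X_1,\dots,X_{n-1})\ge I(X_1;X_2).
\]
This is positive because
$\operatorname{Cov}(X_1,X_2)=-\operatorname{Var}(X_1)/(n-1)\ne0$. For fixed $r$,
we have $h(r/n)\to0$, $nh(r/n)=r\ln(n/r)+r+o(1)$, and
$\ln\binom nr=r\ln n-\ln r!+o(1)$. With Theorem~\ref{thm:O}, these give both
limits. \qed

\section{Discussion}
The two orthonormal bases found by B\'enichou and Saito do not owe their
optimality to the sparsity of a single spike. From dimension $17$ on, they are
the LSDBs of every randomly permuted pattern, even one with $n$ distinct nonzero
entries. By Remark~\ref{rem:sparse}, the agreement of the two criteria for one
spike can turn into complete disagreement when spikes are added.

Let $n_0$ be the least integer such that the conclusion of
Theorem~\ref{thm:O}(a) holds for all patterns whenever $n\ge n_0$.
Section~\ref{sec:five} and the theorem give $6\le n_0\le17$, and we do not know
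the exact value. Our proof uses orthogonality only to limit the number of simple
vectors that can accompany $\bone$. A finer use of it may lower the bound.

Finally, the list of amplitudes is fixed throughout this paper. Exchangeability
of the coordinates would not be enough: if $\bX=Z\bone$ for a fair random sign
$Z$, any orthonormal basis containing a constant vector gives independent
coordinates, and the standard basis does not. It would be interesting to know
which distributions of the number of spikes keep the standard basis optimal.

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Ai, J., Ku\v zelka, O. and Pelekis, C. (2026). An entropic analogue of the MMS
conjecture, arXiv:2606.30486.

Bell, A.~J. and Sejnowski, T.~J. (1997). The `independent components' of natural
scenes are edge filters, {\em Vision Research}, {\bf 37}, 3327--3338.

B\'enichou, B. and Saito, N. (2001). Sparsity vs.\ statistical independence in
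adaptive signal representations: A case study of the spike process,
arXiv:math/0104083.

Cover, T.~M. and Thomas, J.~A. (1991). {\em Elements of Information Theory},
Wiley, New York.

Do, V.~H., Nguyen, H.~H., Phan, K.~H., Tran, T. and Vu, V.~H. (2025). The
anti-concentration phenomenon with respect to random permutations,
arXiv:2512.21779.

Haghighatshoar, S., Abbe, E. and Telatar, E. (2014). A new entropy power
inequality for integer-valued random variables, {\em IEEE Trans. Inform.
Theory}, {\bf 60}, 3787--3796.

Hosking, J.~R.~M. (2007). Distributions with maximum entropy subject to
constraints on their $L$-moments or expected order statistics, {\em J. Statist.
Plann. Inference}, {\bf 137}, 2870--2891.

Hunter, Z., Pohoata, C. and Zhu, D.~G. (2026). A Hal\'asz-type theorem for
permutation anticoncentration, arXiv:2601.06019.

Lubell, D. (1966). A short proof of Sperner's lemma, {\em J. Combin. Theory},
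{\bf 1}, 299.

Olshausen, B.~A. and Field, D.~J. (1996). Emergence of simple-cell receptive
field properties by learning a sparse code for natural images, {\em Nature},
{\bf 381}, 607--609.

Pawlowski, B. (2024). The fraction of an $S_n$-orbit on a hyperplane,
{\em Linear Algebra Appl.}; arXiv:2002.08535.

Saito, N. (2004). The generalized spike process, sparsity, and statistical
independence, {\em Modern Signal Processing} (eds. D.~Rockmore and D.~Healy,
Jr.), MSRI Publications, {\bf 46}, 317--340, Cambridge University Press.

Stanley, R.~P. (1980). Weyl groups, the hard Lefschetz theorem, and the Sperner
property, {\em SIAM J. Algebraic Discrete Methods}, {\bf 1}, 168--184.

Tao, T. (2010). Sumset and inverse sumset theory for Shannon entropy,
{\em Combin. Probab. Comput.}, {\bf 19}, 603--639.

Tops\o e, F. (2001). Bounds for entropy and divergence for distributions over a
two-element set, {\em J. Inequal. Pure Appl. Math.}, {\bf 2}, Article 25.
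\par\endgroup

\appendix
\section{Proof of Lemma~\ref{lem:loss}}\label{app:loss}
Let $q_b$ be the fraction of the $N$ sampled entries that come from block $b$.
The hypergeometric mean and variance give
\[
Eq_b=p_b,\qquad \operatorname{Var}q_b=\rho\,p_b(1-p_b),\qquad
\rho=\frac{n-N}{N(n-1)}\in[0,1].
\]
Jensen's inequality, under the probability measure with density $q_b/p_b$,
yields
\[
E\Bigl[q_b\ln\frac{q_b}{p_b}\Bigr]\le p_b\ln\frac{Eq_b^2}{p_b^2}
=p_b\ln\Bigl(1-\rho+\frac\rho{p_b}\Bigr).
\]
The function $u\mapsto\ln(1-\rho+\rho\e^u)$ is convex. It vanishes at $u=0$ and
equals $\ln(n/N)$ at $u=\ln n$. Since $0\le\ln(1/p_b)\le\ln n$, it follows that
\[
\Ent(\bv)-g(N)=\sum_bE\Bigl[q_b\ln\frac{q_b}{p_b}\Bigr]
\le\sum_bp_b\ln\frac1{p_b}\cdot\frac{\ln(n/N)}{\ln n}
=\Ent(\bv)\Bigl(1-\frac{\ln N}{\ln n}\Bigr).
\]
This is the assertion. \qed

\section{Proof of Lemma~\ref{lem:gain}}\label{app:gain}
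We first replace $F$ by a Gaussian variable carrying the same information about
the $R_i$. Let $V$ be uniform on $(0,1)$ and independent of everything else. On
the event $F=x$, put
\[
Z=\Phi^{-1}\bigl(\Pr\{F<x\}+V\Pr\{F=x\}\bigr),
\]
where $\Phi$ is the standard normal distribution function. Then $Z$ is standard
normal, and it is a strictly increasing function of $(F,V)$ in lexicographic
order. Writing $H_d$ for differential entropy, we have
\begin{equation}\label{eq:Z}
I(F;R_i)=I(Z;R_i)=\tfrac12\ln(2\pi\e)-H_d(Z\mid R_i).
\end{equation}

Let $f_i$ and $G_i$ be the conditional density and distribution function of $Z$
given $R_i$. The density is the Gaussian density times a step function with
finitely many steps, so all integrals below converge. The variable $T_i=G_i(Z)$
is uniform on $(0,1)$, and
\begin{equation}\label{eq:T}
T_i=\Pr\{F_i'<F\mid F,R_i\}+VQ_i=\tfrac12+W_i+(V-\tfrac12)Q_i .
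\end{equation}
Therefore $\theta_{ij}=12E[(T_i-\frac12)(T_j-\frac12)]$. In particular,
$\theta_{ii}=1$, and the average $\bar T$ of the $T_i$ satisfies
$E(2\bar T-1)^2=D/3$.

The next step is a conditional form of the fact that the logistic law has the
largest entropy for a given Gini mean difference; see Hosking (2007). Since
$E\ln(T_i(1-T_i))=-2$, Jensen's inequality gives
\begin{align*}
H_d(Z\mid R_i)&=2+E\ln\frac{T_i(1-T_i)}{f_i(Z)}\\
&\le2+\ln E\int_{\R}G_i(z)(1-G_i(z))\,dz=2+\ln E[Z(2T_i-1)],
\end{align*}
where the last equality is an integration by parts. Now average over $i$. By
concavity of the logarithm and the Cauchy--Schwarz inequality,
\[
\frac1k\sum_{i=1}^kH_d(Z\mid R_i)\le2+\ln E[Z(2\bar T-1)]\le2+\frac12\ln\frac D3 .
\]
Together with \eqref{eq:Z}, this gives
$\frac1k\sum_iI(F;R_i)\ge\frac12\ln\bigl(6\pi/(\e^3D)\bigr)$. \qed

\section{Proof of Lemma~\ref{lem:numeric}}\label{app:numeric}
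In case (a) we have $n\ge6$ and $n-k\ge4$, so
$\eta_*\ge\frac35\cdot\frac56=\frac12$. Also $s\le(m-1)/(n-1)<1/2$. In case (b)
we have $n-k\ge9$, so $\eta_*\ge\frac45\cdot\frac{104}{105}>\frac34$. Also
$s\le\sum_bp_b^2\le0.68$: with $p=m/n$, the sum is at most $p$ if $p\le1/2$, and
at most $p^2+(1-p)^2$ if $1/2\le p\le4/5$. Put $s_0=0.5$ in case (a) and
$s_0=0.68$ in case (b).

\medskip\noindent\underline{Step 1: elimination of $\tau$.}
Let $M=n/2$ in case (a) and $M=4n/5$ in case (b). Since $1\le m_b\le M$,
concavity gives $\ln m_b\ge(m_b-1)(\ln M)/(M-1)$. As
$\sum_bp_b(m_b-1)=(n-1)s$,
\[
\Ent(\bv)=\ln n-\sum_bp_b\ln m_b\le\ln n-s\,\frac{n-1}{M-1}\ln M
\le\ln n-s\,\frac nM\ln M .
\]
The ratio $(n/M)\ln M/\ln n$ is at least $2\ln3/\ln6>1.15$ in case (a), and at
least $\frac54\ln13.6/\ln17>1.15$ in case (b). Thus $2\tau\le\nu$, where
$\nu=2-2.3s>0$. As $y\e^\gamma\ge1$, it suffices to prove, for every real
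$s\in[0,s_0]$, that
\begin{equation}\label{eq:Psi}
\Psi(n,k):=(1-cw)(y\e^\gamma)^\nu<\kappa,\qquad w=(1-s)(1+\eta s).
\end{equation}
Here $1-cw=P_\eta(s)$, $\ 0.32\le w\le1$, and $\nu\le2w$.

\medskip\noindent\underline{Step 2: reduction to seven pairs.}
Fix $s$ and $\eta$. We use three observations.
\begin{itemize}
\item For fixed $k$, $\Psi$ decreases in $n$, because $y$ decreases, $c$
increases, and $\gamma$ does not increase.
\item $\Psi(2k,k)$ decreases for $k\ge5$. Indeed, here $y=1+c$, and
$c=(k-1)/(k+1)\ge2/3$ increases with $k$. The logarithmic derivative of
$(1-cw)(1+c)^\nu$ in $c$ is at most
$w\bigl(\frac2{1+c}-\frac1{1-cw}\bigr)$, which is negative because
$c(1+2w)>1$.
\item For fixed $n$, $\Psi$ is convex in $k$. It is a positive multiple of
$(1-w)y^\nu+wy^{\nu+1}/k$, and both $y$ and $1/k$ are log-convex in $k$.
\end{itemize}
Hence case (a) reduces to the pairs $(6,2)$, $(7,3)$, $(9,4)$ and $(10,5)$. Case
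(b) reduces to $(17,2)$ and $(17,8)$ if $k\le8$, and to $(18,9)$ if $k\ge9$.

\medskip\noindent\underline{Step 3: the seven pairs.}
Put $C=\kappa(y\e^\gamma)^{-2}$ and $\lambda=2.3\ln(y\e^\gamma)$. Then
\eqref{eq:Psi} reads $C\e^{\lambda s}-P_\eta(s)>0$. Truncating the exponential
series and rounding each coefficient downward gives the following lower bounds
for $s\ge0$. The values of $C$ and $\lambda$ are rounded to four decimals.
\[
\begin{array}{c|ccc|l}
(n,k)&c&C&\lambda&\text{lower bound for }C\e^{\lambda s}-P_\eta(s)\\ \hline
(6,2)&2/5&0.6517&0.4193&0.051+s\,(0.073-0.143s)\\
(7,3)&8/15&0.4788&0.7739&0.012+s\,(0.103-0.124s)\\
(9,4)&5/8&0.4171&0.9326&0.042+s\,(0.076-0.132s)\\
(10,5)&2/3&0.3378&1.1749&0.004+s\,(0.063-0.101s)\\ \hline
(17,2)&15/32&0.5698&0.5739&0.038+s\,(0.209-0.258s)\\
(17,8)&63/80&0.2226&1.6549&0.010+s\,(0.171-0.286s+0.168s^2)\\
(18,9)&4/5&0.2018&1.7674&0.001+s\,(0.156-0.285s+0.185s^2)
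\end{array}
\]
In the first five rows, the linear factor in parentheses is positive on
$[0,s_0]$. In the last two, the quadratic factor has negative discriminant and
is positive everywhere. This proves \eqref{eq:Psi}. \qed

\end{document}
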